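# Exact and minimax power of multi-view association testing after devariation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether two high-dimensional views of the same subjects share a latent factor is a basic question in imaging and genomics. Pan, He and Park (2026) proposed devariation, which caps the singular values of each view before the RV test, and studied its power in three separate regimes of the JIVE model. We find its exact limiting power for all strengths of the joint and individual structures. This recovers their main formula below the Baik–Ben Arous–Péché (BBP) threshold and corrects it above. For the permutation test, four moments suffice, the noise levels may be estimated, and the individual scores may have arbitrary laws and growing rank. We then determine the minimax power over all tests and attain it with a permutation test on the devariation-adjusted data. At level 0.05, there are alternatives against which devariation RV has limiting power 0.10 and the new test is consistent.

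## 1 Introduction

Strong variation within each of two data sets can hide a weaker association between them. The JIVE model (Lock et al., 2013) describes this situation by splitting each view into joint structure, individual structure and noise. The RV test (Robert and Escoufier, 1976) can lose all its power when the individual structures are large.

Pan, He and Park (2026), hereafter PHP, restore power by capping singular values at the edge of the noise spectrum. Their main result, Theorem 2, states a limiting power for fixed ranks, sub-Gaussian entries and a deterministic critical value. It assumes that the joint and individual scales satisfy $\sigma_J\ll n^{1/2}$ and $\sigma_{I_X},\sigma_{I_Y}\gg n^{1/2}(1+\sigma_J^3)$. It does not cover intermediate strengths or the permutation test used in practice, and it does not address optimality.

Several other lines of work are close. Han and Shen (2021) obtained the power of distance covariance for Gaussian data. Yang and Pan (2015) and H. Li (2026) studied ridge-regularized canonical correlations. Kim and Jung (2026) test the alignment of factors above the BBP threshold. For two rank-one spiked Gaussian matrices, Z. Li (2025) and Du, Hu and Lepsveridze (2026) established the threshold for consistent detection; see also Keup and Zdeborová (2025). Their null hypothesis is pure noise, and their theorems do not give the optimal power below the threshold. Onatski, Moreira and Hallin (2014) found that power for a single view. In association testing, the null also allows each view to contain factors of its own.

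This paper makes three contributions.

1. *Exactness.* We give the power of devariation RV at every signal strength, with permutation calibration (Theorem 1) and with the calibration of PHP (Theorem 2).
2. *Generality.* We obtain the joint limit law of RV-type statistics of all orders after general spectral transforms. The individual structures may have any magnitude and rank $o(n)$ (Theorem 3).
3. *Optimality.* We compute the minimax power over all tests and attain it by a test with finite-sample level (Theorem 4).

Section 2 defines the tests and Section 3 states the results. Section 4 evaluates the formulas, and Section 5 discusses limitations. All proofs are in the supplementary material at the end.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\mathbf 1$ for the vector of ones, and $x\wedge y=\min(x,y)$. Convergence in law is denoted by $\Rightarrow$, and "w.h.p." means with probability tending to one. We put $\beta_\alpha(\Delta)=1-\Phi(z_{1-\alpha}-\Delta)$, where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its quantile.

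## 2 Method

### 2.1 Setup

We observe $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ with

$$X=S_JL_{J_X}^\top+S_{I_X}L_{I_X}^\top+E_X,\qquad Y=S_JL_{J_Y}^\top+S_{I_Y}L_{I_Y}^\top+E_Y .$$

The loading matrices $[L_{J_X},L_{I_X}]$ and $[L_{J_Y},L_{I_Y}]$ are deterministic with orthonormal columns. The joint rank is $r$ and the individual ranks are $r_{I_X},r_{I_Y}$. The joint scores have variance $\sigma_J^2$ and the noises have variances $\tau_X^2,\tau_Y^2$. We test $H_0:\sigma_J=0$, and measure the signal by

$$\theta_X=\sigma_J^2/\tau_X^2,\qquad \theta_Y=\sigma_J^2/\tau_Y^2 .$$

### 2.2 Devariation RV

Let $\hat\tau_X$ estimate $\tau_X$, and put $\hat K_X=XX^\top/(n\hat\tau_X^2)$ and $b_c=(1+\sqrt c)^2$. PHP form $X_{\rm dev}$ by capping the singular values of $X$ at $\hat\tau_X(\sqrt n+\sqrt p)$. Thus $X_{\rm dev}X_{\rm dev}^\top/(n\hat\tau_X^2)$ is the function $x\wedge b_{p/n}$ applied to $\hat K_X$. With $Y_{\rm dev}$ defined likewise, their statistic is

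$$T_{\rm dev}=\operatorname{tr}(X_{\rm dev}X_{\rm dev}^\top Y_{\rm dev}Y_{\rm dev}^\top).$$

A *permutation test* rejects when its statistic exceeds the $(1-\alpha)$ quantile of the values obtained by permuting the rows of $Y$. For i.i.d. rows, its level is at most $\alpha$ for every $n$.

### 2.3 Proposed method

#### 2.3.1 Higher-order devariation

For a symmetric matrix $F$, let $\bar F$ be the mean of its off-diagonal entries. Let $\mathcal C(F)$ have zero diagonal and off-diagonal entries $F_{ij}-\bar F$. Given functions $f,g$ and an order $M$, define

$$A=\mathcal C\{f(\hat K_X)\},\qquad B=\mathcal C\{g(\hat K_Y)\},\qquad T_M=\sum_{k=1}^M\frac1k\operatorname{tr}\{(AB)^k\}.$$

Removing the diagonal follows Smilde et al. (2009). For design values $0<\vartheta_X<\sqrt{p/n}$ and $0<\vartheta_Y<\sqrt{q/n}$, we propose the permutation test based on $T_M$ with

$$f(x)=\ell_{\vartheta_X,p/n}(x\wedge b_{p/n}),\quad g(x)=\ell_{\vartheta_Y,q/n}(x\wedge b_{q/n}),\quad \ell_{\theta,c}(x)=\Big(1+\theta-\frac{\theta x}{c+\theta}\Big)^{-1}. \tag{1}$$

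This test uses the data only through $X_{\rm dev}/\hat\tau_X$ and $Y_{\rm dev}/\hat\tau_Y$.

#### 2.3.2 Model-based interpretation

Consider one view with aspect ratio $c$. The limiting spectral law of its $n\times n$ noise Gram matrix is the Marchenko–Pastur law $\mu_0$ with mean $c$, variance $c$ and upper edge $b_c$. Seen from a joint score vector, the spectral law becomes

$$\mu_\theta=\ell_{\theta,c}\,\mu_0+\omega_\theta\,\mathrm{Dirac}(x_\theta),\qquad x_\theta=\frac{(1+\theta)(c+\theta)}{\theta},\qquad \omega_\theta=\frac{(\theta^2-c)_+}{\theta(1+\theta)} .$$

The atom appears at the BBP threshold $\theta=\sqrt c$, with the familiar location and weight (Benaych-Georges and Nadakuditi, 2012). Let $\mu_\infty$ be the unit mass at $\infty$, and define

$$\delta(f,\theta)=\int f\,d\mu_\theta-\int f\,d\mu_0,\qquad v(f)=\operatorname{Var}_{\mu_0}(f).$$

The transform in (1) is the likelihood ratio $d\mu_\vartheta/d\mu_0$. Section A.1 shows that it satisfies

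$$\delta(f,\theta)\ \ge\ \delta(f,\vartheta)=v(f)=\frac{\vartheta^2}{c-\vartheta^2}\qquad\text{for all }\theta\in[\vartheta,\infty]. \tag{2}$$

#### 2.3.3 Selecting the tuning parameters

In view of (2), the design values should be the smallest signals of interest. For $\hat\tau_X$ we use the *trimmed estimator*. This is the mean of the middle half of the $n\wedge p$ singular values of $X/\sqrt n$, divided by the corresponding Marchenko–Pastur value. None of the ranks needs to be known.

## 3 Theory

We first find the power of devariation RV, then that of $T_M$, and finally the best power of any test.

**Technical set-up.** All laws, loadings and scales may depend on $n$.

**Assumption 1.**

1. $p/n\to c_X$ and $q/n\to c_Y$, with $c_X,c_Y\in(0,\infty)$.
2. $r$ is fixed and $r_{I_X},r_{I_Y}=o(n)$.
3. $S_J,S_{I_X},S_{I_Y},E_X,E_Y$ are independent, and each has i.i.d. rows.
4. $S_J=\sigma_JS$, where the rows of $S$ have mean zero and covariance $I_r$. The entries of $E_X/\tau_X$ and $E_Y/\tau_Y$ are independent with mean zero and variance one. The entries of these three matrices have fourth moments at most a constant $C_0\ge3$.

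No moment or size condition is placed on the individual scores.

**Assumption 2.** $\hat\tau_X$ is a function of the singular values of $X$. If $\hat\tau_X^0$ is that function evaluated at $X^0=X-S_JL_{J_X}^\top$, then $\hat\tau_X/\tau_X\to1$ in probability and $(\hat\tau_X-\hat\tau^0_X)/\tau_X=o_P(n^{-1/2})$. The same holds for $Y$.

Under Assumption 1, both the true noise levels and the trimmed estimator satisfy Assumption 2 (Section A.1).

We let $\theta_X,\theta_Y$ converge in $[0,\infty]$ and use the same letters for the limits. Every sequence has such a subsequence, so no regime is excluded. Subscripts on $h,\eta,\delta,v$ indicate whether $c_X$ or $c_Y$ is used.

### 3.1 Exact power of devariation RV

Define

$$h_c(\theta)=\theta-\omega_\theta\frac{(\theta-\sqrt c)_+^2}{\theta},\qquad \eta_c(\theta)=\theta-\frac{(\theta-\sqrt c)_+^2}{\theta}.$$

Both equal $\theta$ on $[0,\sqrt c]$ and lie strictly between $0$ and $\theta$ beyond it. Their limits at infinity are $h_c(\infty)=1+2\sqrt c$ and $\eta_c(\infty)=2\sqrt c$.

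**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that $r_{I_X},r_{I_Y}=o(n^{1/2})$ and that $\hat\tau/\tau-1=o_P(n^{-1/4})$ in both views. For all $\theta_X,\theta_Y\in[0,\infty]$, the power of the permutation test based on $T_{\rm dev}$ tends to

$$\beta_\alpha\left(\frac{r\,h_X(\theta_X)\,h_Y(\theta_Y)}{\sqrt{2c_Xc_Y}}\right).$$

For sub-Gaussian noise, the theorem also covers the median estimator that PHP use by default. The limit depends on neither the individual structures nor the noise law.

The same proof applies when eigenvalues are capped at a fixed $b'>b_c$. Then $h_c(\theta)$ becomes $\theta-\omega_\theta(x_\theta-b')_+$, which is never smaller and is strictly larger for $\theta>\sqrt c$. PHP ask whether their threshold maximizes power, and asymptotically it does not.

We next turn to the calibration in their theorems.

**Theorem 2.** Let Assumption 1 hold with fixed ranks and $\hat\tau=\tau$ in both views. Suppose the entries of $S$, $S_{I_X}/\sigma_{I_X}$, $S_{I_Y}/\sigma_{I_Y}$, $E_X/\tau_X$ and $E_Y/\tau_Y$ are independent, standardized and uniformly sub-Gaussian. Let the last two have fourth moments $\mu_{X,4}$ and $\mu_{Y,4}$. The sequences $\sigma_{I_X},\sigma_{I_Y}\ge0$ are arbitrary. Compare $T_{\rm dev}$ with any deterministic critical values whose rejection probability tends to $\alpha$ when $\sigma_J$ is set to zero. Then the power tends to

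$$\beta_\alpha\left(r\,\frac{h_X(\theta_X)h_Y(\theta_Y)+c_Y\eta_X(\theta_X)+c_X\eta_Y(\theta_Y)}{\sqrt{2c_Xc_Y+c_Xc_Y^2(\mu_{X,4}-1)+c_Yc_X^2(\mu_{Y,4}-1)}}\right). \tag{3}$$

When $\theta_X\le\sqrt{c_X}$ and $\theta_Y\le\sqrt{c_Y}$, (3) is exactly the formula in Theorem 2 of PHP, without their condition on $\sigma_{I_X},\sigma_{I_Y}$. Elsewhere their statements need three corrections.

- If either view is above its BBP threshold, the power is strictly smaller than they state.
- As $\sigma_J\to\infty$, the limiting power stays below one.
- In their Theorem 4, the value $\sqrt{2c}$ that enters $h_c(\infty)$ and $\eta_c(\infty)$ should be $2\sqrt c$.

The first two arise because the joint singular values have order $\sigma_J\sqrt n$, so they reach the cap when $\sigma_J$ is of constant order. The ceiling is numerically close to one for $c_X,c_Y\le1$, and their conclusion that devariation restores power stands.

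The terms with $\eta$ in (3) reflect an increase in the variance of each view separately. Permutation cancels them.

### 3.2 General transforms and higher orders

Call a sequence $f_n$ *admissible* if it converges uniformly to some $f$ and $|f_n(x)-f_n(y)|\le C|x\wedge C-y\wedge C|$ on $[0,\infty)$ for a constant $C$. We suppress the index $n$, and evaluate $\delta$ and $v$ at the limit.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $f,g$ be admissible. Put $d=\delta_X(f,\theta_X)\delta_Y(g,\theta_Y)$ and $v=v_X(f)v_Y(g)$, and assume $v>0$. Let $N_k\sim\mathcal N(v^{k/2}1\{k\text{ even}\},\,2kv^k)$ be independent. For fixed $M$,

$$\big(\operatorname{tr}(AB)^k\big)_{k\le M}\Rightarrow\big(rd^k+N_k\big)_{k\le M}.$$

The permutation law of this vector converges weakly, in probability, to the law of $(N_k)_{k\le M}$. Hence the permutation test based on $T_M$ has limiting power

$$\beta_\alpha\left(\frac{r\sum_{k\le M}d^k/k}{\sqrt{2\sum_{k\le M}v^k/k}}\right). \tag{4}$$

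Below the BBP threshold, $\delta(f,\theta)=\operatorname{Cov}_{\mu_0}(f,\ell_{\theta,c})$. By Cauchy–Schwarz, (1) with $\vartheta=\theta$ is then the best pair of transforms at order one. Higher orders increase the power further.

### 3.3 Minimax power

Fix $r$, $C_0$, the dimensions, and a bound $\bar r_n=o(n)$ on the individual ranks, with $\bar r_n\ge r$. Among the laws allowed by Assumption 1, let $\mathcal H_0$ consist of those with $\sigma_J=0$. For fixed $\theta_X^*,\theta_Y^*>0$, let $\mathcal H_1$ consist of those with $\theta_X\ge\theta_X^*$ and $\theta_Y\ge\theta_Y^*$. Put $\gamma_X=(\theta_X^*)^2/c_X$ and $\gamma_Y=(\theta_Y^*)^2/c_Y$.

**Theorem 4.** With the supremum over all tests $\psi$ of level $\alpha$ on $\mathcal H_0$,

$$\lim_{n\to\infty}\ \sup_\psi\ \inf_{\mathcal H_1}\mathbb E\psi=
\begin{cases}\beta_\alpha\left(r\sqrt{\dfrac12\log\dfrac{(1-\gamma_X)(1-\gamma_Y)}{1-\gamma_X-\gamma_Y}}\right),&\gamma_X+\gamma_Y<1,\\[2mm] 1,&\gamma_X+\gamma_Y\ge1.\end{cases}$$

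The limit is attained by the proposed test with the trimmed estimator, design values $(\vartheta_X,\vartheta_Y)=(\theta^*_X,\theta^*_Y)/\max(1,\sqrt{\gamma_X+\gamma_Y})$, and $M=M_n\to\infty$ sufficiently slowly. For fixed $M$, its worst-case limiting power is at least $\beta_\alpha(\Delta_M)$, where

$$\Delta_M^2=\frac{r^2}{2}\sum_{k\le M}\frac{\kappa^k}{k},\qquad \kappa=\frac{\vartheta_X^2\vartheta_Y^2}{(c_X-\vartheta_X^2)(c_Y-\vartheta_Y^2)} .$$

When $\gamma_X+\gamma_Y<1$, devariation RV has noncentrality $r\sqrt{\gamma_X\gamma_Y/2}$ at $(\theta_X^*,\theta_Y^*)$. Order one already multiplies this by $\{(1-\gamma_X)(1-\gamma_Y)\}^{-1/2}$.

The boundary $\gamma_X+\gamma_Y=1$ is the one found by Z. Li (2025) and Du, Hu and Lepsveridze (2026) for a perfectly shared spike against pure noise. Theorem 4 adds the exact power below it and consistency on it, under the composite null and with non-Gaussian noise.

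**Theoretical novelty.** Under the alternative, permuting one view changes the law of the data. We round the joint scores to finitely many values and permute only subjects with equal rounded scores, which preserves the law. One combinatorial limit theorem then yields both the sampling law and the permutation law. The rounding error is controlled uniformly in the signal strength.

## 4 Numerical illustration

The table evaluates the limiting powers for $c_X=c_Y=1$, $r=5$, $\alpha=0.05$ and $\theta_X=\theta_Y=\theta$. The three tests use permutation calibration, and the design values equal $\theta$. These are values of the formulas, not simulations.

| $\theta$ | $T_{\rm dev}$ | $T_1$ | $T_2$ | Minimax |
|---|---|---|---|---|
| 0.5 | 0.22 | 0.32 | 0.33 | 0.33 |
| 0.6 | 0.35 | 0.63 | 0.69 | 0.70 |
| 0.7 | 0.53 | 0.96 | 0.99 | 1.00 |

For $r=1$ and $\theta=1/\sqrt2$, devariation RV has limiting power $0.10$, while the minimax power is $1$.

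## 5 Discussion

In the minimax sense, capping the singular values loses no power. The loss comes from applying the RV coefficient afterwards, and the statistics $T_M$ recover it.

The results assume isotropic noise and a fixed joint rank, so they exclude full-rank dependence such as AR(1). The minimax test is tuned to a separation level, and we do not claim that one tuning is optimal at all levels. We also give no rate of convergence.

## Supplementary material

### A.1 Preliminaries

Dividing each view by its noise level, we take $\tau_X=\tau_Y=1$. For statements about one view, write

$$X=\sqrt\theta\,SL^\top+X^0,\qquad X^0=N+E,\qquad NL=0,\qquad U=S/\sqrt n .$$

Let $K=XX^\top/n$, and define $K^0$ and $K_E$ likewise from $X^0$ and $E$. Constants $C$ do not depend on $n$, $\theta$ or the rounding error $\varepsilon$ below. Limits of random quantities are in probability unless marked $\Rightarrow$.

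**The measures $\mu_\theta$.** By the Marchenko–Pastur theorem, the spectral law of $K_E$ tends to $\mu_0$. The same holds after a perturbation of rank $o(n)$. Let $m(t)=\int(x+t)^{-1}d\mu_0$ and $w=m/(1+m)$. The Marchenko–Pastur equation reads $1/w+cw=t+1+c$. Thus $w(t)=\int(x+t)^{-1}\varsigma(dx)$, where $\varsigma$ is the semicircle law with mean $1+c$ and variance $c$.

It follows that $w(-x_\theta)=-\min(\theta/c,1/\theta)$. Hence $\int\ell_{\theta,c}\,d\mu_0=-\frac{c+\theta}{\theta}m(-x_\theta)=1-\omega_\theta$, and $\mu_\theta$ is a probability measure. We also have

$$(x_\theta-x)\,\mu_\theta(dx)=\frac{c+\theta}{\theta}\mu_0(dx),\qquad x_\theta+t=\frac{(1+\theta w)(\theta+cw)}{\theta w}.$$

Integrating the first identity against $1$ and $(x+t)^{-1}$ gives

$$\int x\,d\mu_\theta=c+\theta,\qquad \int\frac{d\mu_\theta}{x+t}=\frac{m}{1+\theta w}=m-\frac{\theta m^2}{1+(1+\theta)m}. \tag{A1}$$

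For $\vartheta<\sqrt c$, continuing (A1) analytically to $t=-x_\vartheta$ gives $\int\ell_{\vartheta,c}^2\,d\mu_0=(1-\vartheta^2/c)^{-1}$. This proves the equalities in (2). For $\theta>\vartheta$,

$$\frac1{\ell_{\theta,c}(x)}-\frac1{\ell_{\vartheta,c}(x)}=(\theta-\vartheta)\Big\{1-\frac{cx}{(c+\theta)(c+\vartheta)}\Big\},$$

and $x_\theta\ge b_c$. So $\mu_\theta-\mu_\vartheta$ changes sign once, from negative to positive. Since the transform in (1) is nondecreasing, (2) follows.

**Perturbation bounds.** Let $f$ be admissible, $s,s'\in[1/2,2]$, and $K,K'\succeq0$. Then $f(sK)=\phi\{(I+K)^{-1}\}$ for a uniformly Lipschitz $\phi$ on $[0,1]$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm, so

$$\|f(sK)-f(s'K')\|_F\le C\|(I+K)^{-1}-(I+K')^{-1}\|_F+C\sqrt n\,|s-s'|. \tag{A2}$$

The first norm on the right is at most $\operatorname{rank}(K-K')^{1/2}$. If that rank is at most $2r$, then also

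$$\|f(sK)-f(s'K')\|_*\le C\log n+Cn|s-s'|. \tag{A3}$$

Indeed, by Jackson's theorem $\phi$ is within $C/j$ of a polynomial of degree $j$. The values of that polynomial at the two resolvents differ by a matrix of rank at most $2rj$. So the $(2rj+1)$th singular value of $f(sK)-f(sK')$ is at most $C/j$, as in Nazarov and Peller (2009).

The span of $1$ and the functions $(x+t)^{-1}$, $t>0$, is dense in $C[0,\infty]$. We use this to reduce statements about $f(K)$ to resolvents.

**Quadratic forms.** Let $(x_i,y_i)$ be i.i.d. centered pairs with bounded fourth moments. Let them be independent of a matrix $D$ and a vector $z$ with norms $O_P(1)$. A variance computation gives

$$n^{-1}x^\top Dy=\mathbb E(x_1y_1)\,n^{-1}\operatorname{tr}D+o_P(1),\qquad n^{-1/2}x^\top z=o_P(1). \tag{A4}$$

**Noise estimators.** The trimmed estimator is consistent by the Marchenko–Pastur theorem. By interlacing, a rank-$r$ change of $X$ moves it by $O_P(1/n)$. This verifies Assumption 2.

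For sub-Gaussian noise we use rigidity (Bloemendal et al., 2014, Theorem 2.10). Let $\lambda_j^{\rm cl}$ be the upper $j/n$ quantile of $\mu_0$ with $c=p/n$. For each $a>0$, w.h.p.,

$$|\lambda_j(K_E)-\lambda_j^{\rm cl}|\le n^{a-2/3}j^{-1/3}\qquad\text{for all } j\le\tfrac34(n\wedge p). \tag{A5}$$

Together with interlacing, this shows that the median estimator has error $o_P(n^{-1/2})$ at both $X$ and $X^0$ when the individual rank is $o(n^{1/2})$.

### A.2 A limit theorem for stratified permutations

Split $\{1,\dots,n\}$ into a fixed number of strata $I_a$, with sizes $n_a$ such that $n_a/n\to\pi_a>0$. Let $P$ project onto the span of their indicators. Let $\Pi$ be uniform among the permutation matrices that preserve every stratum.

Call a sequence of symmetric matrices $A$ *regular with variance* $v_A$ if it has zero diagonal and

$$\|A\|\le C,\qquad \sum_{i,j}A_{ij}^4=o(n),\qquad \frac1n\sum_{i\in I_a,\,j\in I_{a'}}A_{ij}^2\to v_A\pi_a\pi_{a'}\quad\text{for all }a,a'.$$

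Write $W_k(A,B)=\operatorname{tr}(AB)^k$.

**Lemma 1.** Let $A,B,B'$ be deterministic and regular with variances $v_A,v_B,v_B$, and let $\|B-B'\|_F^2=o(n)$. Put $\Gamma_k(B)=W_k(A,\Pi B\Pi^\top)-W_k(PAP,PBP)$. Then $(\Gamma_k(B))_{k\le M}\Rightarrow(N_k)_{k\le M}$ with $v=v_Av_B$, and $\Gamma_k(B)-\Gamma_k(B')\to0$.

*Proof.* We use the graph expansion of traffic probability (Male, 2020). Consider a finite product of factors $W_k(A,\Pi B\Pi^\top)$ or $W_k(A,\Pi B'\Pi^\top)$. It is a sum over vertex labelings of disjoint cycles, one of length $2k$ for each factor, whose edges alternate between types $A$ and $B$.

Group the labelings by the partition of vertices into equal labels and by the stratum of each block. Let $\mathcal G_A$ and $\mathcal G_B$ be the multigraphs that the two edge types induce on the blocks. In each, the degree of a block equals its size. If $d_a$ blocks lie in stratum $a$, the group has expectation

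$$\frac{\operatorname{inj}(\mathcal G_A)\operatorname{inj}(\mathcal G_B)}{\prod_a n_a(n_a-1)\cdots(n_a-d_a+1)}. \tag{A6}$$

Here $\operatorname{inj}$ sums the product of edge entries over injective labelings in the prescribed strata. Let $\hom$ be the same sum without injectivity.

We bound $\hom$ for a connected multigraph with $l$ vertices and at least one edge.

- If there is a loop, it is zero. This covers $l=1$.
- If $l=2$, it is $O(n)$. With three or more edges it is $o(n)$, by Hölder's inequality and $\sum|A_{ij}|^3\le(\sum A_{ij}^2\sum A_{ij}^4)^{1/2}$.
- If $l\ge3$, it is $O(n^{(l-1)/2})$.

The last bound follows from Mingo and Speicher (2012). They bound such a sum by $n^{\mathfrak r}$ times the product of the operator norms. Here $\mathfrak r=1$ if there is no bridge, and otherwise $\mathfrak r$ is half the number of leaves in the tree of two-edge-connected components. For $l\ge3$ this gives $\mathfrak r\le(l-1)/2$. Strata are imposed by multiplying the matrices by coordinate projections.

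Consequently $\hom=O(n^{l/2})$ for any multigraph with $l$ vertices, none isolated. Möbius inversion over coincidences of labels then gives $\operatorname{inj}=\hom+O(n^{(l-1)/2})$. So (A6) is bounded, and it tends to zero unless every component of both multigraphs is a single or a double edge.

In a surviving partition, blocks have size at most two. They are the orbits of an involution of the union of cycles that preserves adjacency and edge types and reverses no edge. Every type-preserving reflection of an alternating cycle reverses an edge. So there are three possibilities for a cycle of length $2k$.

1. It is fixed pointwise. Summing over strata gives the factor $W_k(PAP,PBP)$, or its version with $B'$.
2. It is exchanged with another cycle of the same length, in one of $2k$ ways. The quotient has $2k$ vertices and $k$ double edges of each type. A double edge contributes $n(v_A\pi_a\pi_{a'}+o(1))$ or $n(v_B\pi_a\pi_{a'}+o(1))$, and a vertex contributes $1/n_a$. The sum over strata tends to $v^k$.
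3. It is rotated by a half turn, which requires $k$ to be even. The same calculation gives $v^{k/2}$.

Up to $o(1)$, (A6) factorizes over these pieces. The last two values do not depend on whether $B$ or $B'$ is used. By Wick's formula, all joint moments of the $\Gamma_k(B)$ and $\Gamma_k(B')$ converge to those obtained by replacing both with $N_k$. ∎

By passing to almost surely convergent subsequences, the lemma applies conditionally to random matrices and strata that satisfy its hypotheses in probability.

### A.3 Two estimates for the noise

Let $H(X)=n^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. The diagonal blocks of $(H(X)-\mathrm i\sqrt t)^{-1}$ are $\mathrm i\sqrt t\,(XX^\top/n+t)^{-1}$ and $\mathrm i\sqrt t\,(X^\top X/n+t)^{-1}$.

**Lemma 2.** Fix $t>0$. For a deterministic matrix $D$ and unit vectors $x,y$, let $R=(H(D+E)-\mathrm i\sqrt t)^{-1}$ and $\psi(E)=x^\top Ry$. If $Z$ has i.i.d. standard normal entries, then $\operatorname{Var}\psi(E)\le C/n$ and $|\mathbb E\psi(E)-\mathbb E\psi(Z)|\le Cn^{-1/2}$, uniformly in $D,x,y$.

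*Proof.* For an entry $(i,j)$, put $J=e_ie_{n+j}^\top+e_{n+j}e_i^\top$, $\psi_{ij}=x^\top RJRy$ and $q_{ij}=\|JRx\|^2+\|JRy\|^2$. Since $R^\top=R$ and $\|R\|\le t^{-1/2}$, we have $\sum|\psi_{ij}|^2\le C$, $q_{ij}\le C$ and $\sum q_{ij}\le Cn$.

Let a superscript $\circ$ mean that $E_{ij}$ is set to zero, and put $u=E_{ij}/\sqrt n$. The identity $R=R^\circ-uR^\circ JR^\circ+u^2R^\circ JRJR^\circ$ gives

$$\psi-\psi^\circ+u\psi_{ij}^\circ=O(u^2q_{ij}^\circ),\qquad \psi-\psi^\circ+u\psi^\circ_{ij}=u^2x^\top(R^\circ J)^2R^\circ y+O(|u|^3q^\circ_{ij}).$$

The event $|E_{ij}|\le2$ has probability at least $3/4$ and is independent of $R^\circ$. On it, $R^\circ=R+uR^\circ JR$ gives $q^\circ_{ij}\le Cq_{ij}$ and $|\psi^\circ_{ij}|\le|\psi_{ij}|+Cq_{ij}/\sqrt n$. Hence $\sum\mathbb Eq^\circ_{ij}\le Cn$ and $\sum\mathbb E|\psi^\circ_{ij}|^2\le C$. The Efron–Stein inequality and the first expansion give the variance bound.

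For the means, draw each entry independently from $E$ with probability $s$ and from $Z$ otherwise, as in Knowles and Yin (2017). The bounds above hold for every $s$. The first two moments agree, so the second expansion gives $|\frac{d}{ds}\mathbb E\psi|\le Cn^{-3/2}\sum\mathbb Eq^\circ_{ij}\le Cn^{-1/2}$. ∎

Let $\operatorname{dg}F$ be the vector of diagonal entries of $F$ minus their average.

**Lemma 3.** If $f(x)=x\wedge b_n$ with $b_n\to b>0$, then $\mathbb E\|\operatorname{dg}f(K_E)\|^2=o(\sqrt n)$.

*Proof.* The matrix $f(K_E)$ is the upper block of $\varphi(H(E))$, where $\varphi(y)=y^2\wedge b_n$. Modify $\varphi$ within distance $\rho$ of $\pm\sqrt{b_n}$ to obtain a $C^2$ function with $|\varphi_\rho-\varphi|\le C\rho$, $|\varphi_\rho'|\le C$ and $|\varphi_\rho''|\le C/\rho$. Let $\Psi\in\mathbb R^n$ list the first $n$ diagonal entries of $\varphi_\rho(H(E))$.

The divided-difference formulas for derivatives of matrix functions give

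$$\|D\varphi_\rho(H)[J]\|_F\le C\|J\|_F,\qquad \|D^2\varphi_\rho(H)[J,J]\|_F\le C\rho^{-1}\|J\|_F^2.$$

The Jacobian of $\Psi$ thus has rank at most $n$ and norm at most $Cn^{-1/2}$. So $\sum\|\partial_{ij}\Psi\|^2\le C$, and also $\|\partial_{ij}^2\Psi\|\le C/(n\rho)$. Using the event $|E_{ij}|\le2$ as before,

$$\mathbb E\|\partial_{ij}\Psi^\circ\|^2\le C\,\mathbb E\|\partial_{ij}\Psi\|^2+C(n\rho)^{-2}.$$

Taylor's formula and Efron–Stein now give $\mathbb E\|\Psi-\mathbb E\Psi\|^2\le C\rho^{-2}$. The coordinates of $\mathbb E\Psi$ are equal, because the rows are i.i.d.

If $\rho\to0$, the expected number of eigenvalues of $H(E)$ within $\rho$ of $\pm\sqrt{b_n}$ is $o(n)$. Therefore $\mathbb E\|\operatorname{dg}f(K_E)\|^2\le C\rho^{-2}+o(n\rho^2)$. Take $\rho=an^{-1/4}$, and let $n\to\infty$ and then $a\to\infty$. ∎

### A.4 Rounding the joint scores

Fix a small $\varepsilon>0$. Cut a large cube in $\mathbb R^r$ into small cubes, and treat its exterior as one more cell. Along a subsequence, the probability that a row of $S$ falls in each cell converges. Merge the cells with limit zero into a cell with positive limit. It suffices to prove our limits along such subsequences, and a diagonal choice serves all $\varepsilon=1/j$.

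Let the stratum of subject $i$ be the cell containing the $i$th row of $S$. Form $S'$ by replacing each row by its conditional mean given its cell, and put $U'=S'/\sqrt n$. By the fourth-moment bound, the cells can be chosen so that $\|U-U'\|_F\le\varepsilon$ w.h.p. Since $PU'=U'$, also $\|U-PU\|_F\le\varepsilon$.

Let $K'$ be $K$ with $S'$ in place of $S$. Define

$$F=f(K/\hat\tau^2),\qquad F^0=f\big(K^0/(\hat\tau^0)^2\big),\qquad F'=f\big(K'/(\hat\tau^0)^2\big),$$

and let $A,A^0,A'$ be their images under $\mathcal C$. The map $\mathcal C$ is an orthogonal projection in Frobenius norm. It satisfies $\|\mathcal C(F)\|\le4\|F\|$, because $|\bar F|\le2\|F\|/(n-1)$.

**Lemma 4.** Under the assumptions of Theorem 3:

(a) $\|F-F^0\|_F\le C$ and $\|F-F'\|_F\le C\varepsilon$ w.h.p.

(b) $A,A^0,A'$ are regular with variance $v(f)$, in probability.

(c) $\|PAP-\delta(f,\theta)PUU^\top P\|_F\to0$.

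*Proof.* Write $K=K_1+VV^\top$, where $K_1=X^0(I-LL^\top)X^{0\top}/n$, $V=\sqrt\theta\,U+\xi$ and $\xi=EL/\sqrt n$. Likewise $K'=K_1+V'V'^\top$. Let $G=(K+t)^{-1}$, and define $G'$ and $G_1$ in the same way.

(a) The first bound follows from (A2) and Assumption 2. For the second, take $t=1$. As $K_1$ is independent of $S$, (A4) gives $U^\top G_1U\to m(1)I_r$. Also $\|\xi\|\le2$ w.h.p. For small $\varepsilon$, the least singular values of $Q=G_1^{1/2}V$ and of $G_1^{1/2}V'$ are therefore at least $\frac12\sqrt{\theta m(1)}-2$ w.h.p.

Since $GV=G_1^{1/2}Q(I+Q^\top Q)^{-1}$, we obtain $\|GV\|\le C(1+\theta)^{-1/2}$, and the same for $G'V'$. Now

$$G-G'=GV(V'-V)^\top G'+G(V'-V)V'^\top G',\qquad \|V-V'\|_F\le\sqrt\theta\,\varepsilon .$$

So $\|G-G'\|_F\le C\varepsilon$, and (A2) applies.

(b) We first show that

$$\frac1n\operatorname{tr}F^2\to\int f^2d\mu_0,\qquad \frac1n\sum_i\Big(F_{ii}-\int f\,d\mu_0\Big)^2\to0,\qquad \frac1n\sum_{i\ne j}F_{ij}^4\to0. \tag{A7}$$

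Any matrix $D$ satisfies $\sum D_{ij}^4\le\|D\|^2\|D\|_F^2$. By (A2) we may thus replace $F$ by $f(K_E)$, and the first limit follows. By uniform approximation, it suffices to prove the other two for $G=(K_E+t)^{-1}$.

The second follows from $\mathbb EG_{ii}=\mathbb E\,n^{-1}\operatorname{tr}G\to m$ and the variance bound in Lemma 2. For the third, let $E_i$ be row $i$ of $E$, let $E_{(i)}$ be the remaining rows, and let $G^{(i)}$ be their resolvent. Schur's formula gives $G_{ij}=-G_{ii}\,n^{-1}E_iE_{(i)}^\top G^{(i)}e_j$ for $j\neq i$. Since $\|E_{(i)}^\top G^{(i)}\|\le C\sqrt n$, independence gives $\mathbb EG_{ij}^4\le C/n^2$. This proves (A7).

It follows that $\|A\|_F^2/n\to v(f)$ and $\sum A_{ij}^4=o_P(n)$. By (a), it remains to check the sums over pairs of strata for $A^0$. This matrix is independent of the i.i.d. stratum labels. Given $A^0$, the normalized sum has mean $\pi_a\pi_{a'}v(f)+o_P(1)$, and changing one label moves it by $O(1/n)$. Its conditional variance is thus $O(1/n)$.

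(c) Let $e=\mathbf 1/\sqrt n$, and let $u_a$ have entries $n^{-1/2}(1\{i\in I_a\}-\mathbb P(i\in I_a))$. For $u$ among the $u_a$, and $u'$ among $e$ and the $u_a$, we claim that

$$u^\top Fu'=u^\top u'\int f\,d\mu_0+\delta(f,\theta)\,u^\top UU^\top u'+o_P(1). \tag{A8}$$

It suffices to treat $F=G$. By Lemma 2, applied given $(S,N)$, we may take $E$ Gaussian. Then $K_1$ is independent of $(S,\xi)$. With $\tilde V=V/\sqrt{1+\theta}$, Woodbury's identity is

$$G=G_1-G_1\tilde V\big\{(1+\theta)^{-1}I+\tilde V^\top G_1\tilde V\big\}^{-1}\tilde V^\top G_1 .$$

By (A4), up to $o_P(1)$,

$$\tilde V^\top G_1\tilde V=mI,\qquad u^\top G_1u'=m\,u^\top u',\qquad u'^\top G_1\tilde V=m\sqrt{\theta/(1+\theta)}\,u'^\top U .$$

With (A1), these prove (A8), including the case $\theta\to\infty$.

By (A7), removing the diagonal of $F$ cancels the first term of (A8). Subtracting $\bar F$ has no effect in the limit, since $u^\top\mathbf 1=O_P(1)$. Finally $e^\top Ae=0$ and $U^\top e\to0$. The normalized stratum indicators are bounded linear combinations of $e$ and the $u_a$, so (c) follows. ∎

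### A.5 Proof of Theorem 3

Define $B^0$ and $B'$ for the second view as in Section A.4. With a single stratum, $PAP=0$. Lemmas 1 and 4(b) therefore give the statement about the permutation law.

For the sampling law, we first replace $B$ by $B'$. Integrating the mixed second derivative of the polynomial $W_k$ gives, w.h.p.,

$$|W_k(A,B)-W_k(A,B')-W_k(A^0,B)+W_k(A^0,B')|\le C\|A-A^0\|_F\|B-B'\|_F\le C\varepsilon .$$

The matrix $A^0$ is independent of $(B,B')$, and its law is invariant under all permutations of subjects. Lemma 1 with a single stratum gives $W_k(A^0,B)-W_k(A^0,B')\to0$. Hence $|W_k(A,B)-W_k(A,B')|\le C\varepsilon$ w.h.p.

Now let $\Pi$ be uniform within the strata. We have $\Pi S'=S'$, and $Y^0$ has i.i.d. rows independent of $(S,X^0)$. Replacing $Y^0$ by $\Pi Y^0$ therefore shows that $(A,B')$ and $(A,\Pi B'\Pi^\top)$ have the same law. Conditionally on everything except $\Pi$, Lemma 1 gives

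$$\big(W_k(A,\Pi B'\Pi^\top)-W_k(PAP,PB'P)\big)_{k\le M}\Rightarrow(N_k)_{k\le M}.$$

By Lemma 4, $PAP$ and $PB'P$ are w.h.p. within $C\varepsilon$ of $\delta_XUU^\top$ and $\delta_YUU^\top$ in Frobenius norm. Since $U^\top U\to I_r$, the centering is within $C\varepsilon$ of $rd^k$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the sampling law. The permutation quantile of $T_M$ converges to that of $\sum N_k/k$, and (4) follows. ∎

**Remark 1.** Let $\chi_n$ be a function of $(E_X,E_Y)$ that converges in law and is unchanged by permuting the rows of $E_Y$. It is unchanged by $\Pi$, and the convergence above is conditional on it. So $\chi_n$ and $(W_k(A,B))_{k\le M}$ are asymptotically independent.

### A.6 Proof of Theorem 1

Take $f(x)=x\wedge b_{p/n}$ and $g(x)=x\wedge b_{q/n}$, and let $F_X,F_Y$ be the transformed matrices. Then $v(f)=c$. Since $x_\theta-b_c=(\theta-\sqrt c)^2/\theta$, (A1) gives $\delta(f,\theta)=h_c(\theta)$.

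With $x=\operatorname{dg}F_X$ and $y=\operatorname{dg}F_Y$,

$$\frac{T_{\rm dev}}{n^2\hat\tau_X^2\hat\tau_Y^2}=\operatorname{tr}(AB)+x^\top y+\frac{\operatorname{tr}F_X\operatorname{tr}F_Y}{n}+n(n-1)\bar F_X\bar F_Y. \tag{A9}$$

The last two terms are permutation invariant. By Theorem 3, it suffices to show that $x^\top y$ and its permuted version tend to zero.

Lemma 3 and (A2) give $\|x\|^2,\|y\|^2=o_P(\sqrt n)$. The same holds for the vectors $x^0,y^0,y'$ obtained from $F_X^0,F_Y^0,F_Y'$. For fixed vectors $u,u'$, the statistic $u^\top\Pi u'$ has mean $u^\top Pu'$ and variance at most $\|u\|^2\|u'\|^2/(\min_a n_a-1)$. With one stratum, this disposes of the permuted version.

For the observed value, write

$$x^\top y=x^{0\top}y+(x-x^0)^\top y^0+(x-x^0)^\top(y'-y^0)+(x-x^0)^\top(y-y').$$

In each of the first two terms, $x^0$ or $y^0$ is exchangeable and independent of the other factor. Both terms tend to zero by the same variance bound.

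In the third term we may insert the stratified $\Pi$, as in Section A.5. Both factors have bounded norm w.h.p., so the conditional variance tends to zero. The conditional mean does too, because (A3) gives

$$\|P(x-x^0)\|\le 2\|F_X-F_X^0\|_*\big/\sqrt{\min_a n_a}\to0 .$$

The fourth term is at most $C\varepsilon$ in absolute value w.h.p., and $\varepsilon$ is arbitrary. ∎

### A.7 Proof of Theorem 2

The last two terms of (A9) now matter. We evaluate the traces with Krein's spectral shift function. Collect the joint and individual factors of one view, with loadings $\tilde L$ and strengths $\theta_1,\dots,\theta_l$. Along a subsequence, the strengths converge in $[0,\infty]$. Put

$$\zeta_n(x)=\#\{i:\lambda_i(K)>x\}-\#\{i:\lambda_i(K_E)>x\}.$$

**Lemma 5.** Under the assumptions of Theorem 2, there are functions $0\le\zeta_\theta\le1$ such that $\int\phi\,\zeta_n\to\sum_j\int\phi\,\zeta_{\theta_j}$ for every $\phi\in L^1(0,\infty)$. They satisfy $\int_0^{b_c}\zeta_\theta=\eta_c(\theta)$. Moreover, $n\bar F\to0$.

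*Proof.* Let $K_2=E(I-\tilde L\tilde L^\top)E^\top/n$ and $G_2=(K_2+t)^{-1}$. With $V=X\tilde L/\sqrt n$ and $\xi=E\tilde L/\sqrt n$, we have $K=K_2+VV^\top$ and $K_E=K_2+\xi\xi^\top$. Thus $|\zeta_n|\le l$.

For Gaussian noise, (A4) gives $\xi^\top G_2\xi\to mI$. Lemma 2 extends this to general noise, because $\tilde L^\top(E^\top E/n+t)^{-1}\tilde L=t^{-1}(I+\xi^\top G_2\xi)^{-1}$. Let $\tilde V$ be $V$ with its $j$th column divided by $\sqrt{1+\theta_j}$. Then (A4) gives $\tilde V^\top G_2\tilde V\to mI$. Using the strengths at sample size $n$ on the left and their limits on the right,

$$\int\frac{\zeta_n(x)}{x+t}dx-\sum_j\log(1+\theta_j)=\log\frac{\det(I+V^\top G_2V)}{\det(I+\xi^\top G_2\xi)\prod_j(1+\theta_j)}\to\sum_j\log\frac{1+\theta_jw}{1+\theta_j}.$$

The function $z\mapsto1+\theta w(-z)$ maps the upper half-plane to itself. Its exponential representation is

$$\log\{1+\theta w(t)\}=\int\frac{\zeta_\theta(x)}{x+t}\,dx, \tag{A10}$$

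where $\pi\zeta_\theta(x)$ is its boundary argument at $z=x$. Let $\zeta_\infty$ be the pointwise limit.

Subtracting the values at $t$ and at $1$ proves the convergence for $\phi(x)=(x+t)^{-1}-(x+1)^{-1}$. These functions span a dense subspace of $L^1$, by uniqueness of Stieltjes transforms. Since $\zeta_n$ is bounded, the first claim follows.

Letting $t\to\infty$ in (A10) gives $\int\zeta_\theta=\theta$. On $(b_c,\infty)$, $w(-x)$ increases from $-1/\sqrt c$ to $0$. There $\zeta_\theta$ vanishes if $\theta\le\sqrt c$, and is otherwise the indicator of $(b_c,x_\theta)$. This gives $\int_0^{b_c}\zeta_\theta=\eta_c(\theta)$.

Finally, $(n-1)\bar F=e^\top Fe-n^{-1}\operatorname{tr}F$, so it suffices to show $e^\top Ge\to m$. By Lemma 2 we may take $E$ Gaussian. Then $K_2$ is orthogonally invariant and independent of $\tilde V$. So $e^\top G_2e\to m$ and $e^\top G_2\tilde V\to0$, and Woodbury's identity completes the proof. ∎

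The classical locations satisfy $b_{p/n}-\lambda_j^{\rm cl}\ge C^{-1}(j/n)^{2/3}$. So (A5) gives $\sum_j(\lambda_j(K_E)-b_{p/n})_+\to0$. Together with Lemma 5, this yields

$$\operatorname{tr}F_X=p+\chi_X+\sum_j\eta_X(\theta_j)+o_P(1),\qquad \chi_X=\|E_X\|_F^2/n-p\Rightarrow\mathcal N\big(0,c_X(\mu_{X,4}-1)\big).$$

The same holds for $Y$. Hence (A9) equals

$$a_n+\operatorname{tr}(AB)+c_Y\chi_X+c_X\chi_Y+r\{c_Y\eta_X(\theta_X)+c_X\eta_Y(\theta_Y)\}+o_P(1),$$

where $a_n$ is deterministic and does not depend on $\sigma_J$. By Theorem 3, $\operatorname{tr}(AB)\Rightarrow\mathcal N(rh_Xh_Y,2c_Xc_Y)$. By Remark 1, the three random terms are asymptotically independent. Comparing with the case $\sigma_J=0$ gives (3). ∎

### A.8 Proof of Theorem 4

**Attainment.** Take any sequence in $\mathcal H_1$, and a subsequence along which the strengths converge. By (2), $d\ge v=\kappa$, so (4) is at least $\beta_\alpha(\Delta_M)$.

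If $\gamma_X+\gamma_Y\ge1$, then $\kappa=1$ and $\Delta_M\to\infty$. Otherwise,

$$(1-\gamma_X)(1-\gamma_Y)(1-\kappa)=1-\gamma_X-\gamma_Y, \tag{A11}$$

so $\Delta_M$ increases to the noncentrality stated in the theorem, which we call $\Delta_\infty$. A diagonal argument provides $M_n$.

**Upper bound.** Let $\gamma=\gamma_X+\gamma_Y<1$. Let $\mathbb P$ be the mixture of alternatives with strengths $(\theta^*_X,\theta_Y^*)$, Gaussian scores and noise, independent uniformly distributed loading frames, and no individual structure. Let $\mathbb Q$ be the product of its two marginals. Under $\mathbb Q$ each view has $r$ individual factors, so $\mathbb Q$ is a mixture of laws in $\mathcal H_0$.

By the Neyman–Pearson lemma and Le Cam's third lemma, it suffices to prove that

$$\log(d\mathbb P/d\mathbb Q)\Rightarrow\mathcal N(-\Delta_\infty^2/2,\ \Delta_\infty^2)\quad\text{under }\mathbb Q. \tag{A12}$$

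Let $\mathbb P_0$ be the law of pure noise. Write $\mathcal L=d\mathbb P/d\mathbb P_0$ and $\mathcal L_X\mathcal L_Y=d\mathbb Q/d\mathbb P_0$. We use the second-moment matching argument of Janson (1995), applied to spiked matrices by Banerjee and Ma (2018).

*Step 1: the second moment.* Write $S=\sqrt n\,OR$, where $O$ is a uniform frame independent of $R=(S^\top S/n)^{1/2}$. Let $\mathcal L_R$ be the likelihood ratio given $R$. With primes on the frames denoting independent copies,

$$\mathbb E_0\mathcal L_R\mathcal L_{R'}=\mathbb E\exp\Big(n\big\langle RO^\top O'R',\ \theta_X^*L_{J_X}^\top L_{J_X}'+\theta_Y^*L_{J_Y}^\top L_{J_Y}'\big\rangle\Big).$$

For independent uniform $r$-frames in $\mathbb R^l$, the overlap matrix multiplied by $\sqrt l$ has density proportional to $\det(I-\Omega^\top\Omega/l)^{(l-2r-1)/2}$ on $\|\Omega\|^2<l$ (Eaton, 1989). This function tends to $\exp(-\|\Omega\|_F^2/2)$ and is at most $\exp\{-\frac{l-2r-1}{2l}\|\Omega\|_F^2\}$.

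Take deterministic $R,R'\to I$, and call the three scaled overlaps $\Omega_0,\Omega_1,\Omega_2$. The exponent tends to $\langle\Omega_0,\sqrt{\gamma_X}\,\Omega_1+\sqrt{\gamma_Y}\,\Omega_2\rangle$ and is at most $\frac12(\sqrt\gamma+o(1))\sum_j\|\Omega_j\|_F^2$. Since $\gamma<1$, dominated convergence gives

$$\mathbb E_0\mathcal L_R\mathcal L_{R'}\to(1-\gamma)^{-r^2/2}.$$

In particular $\mathbb E_0(\mathcal L_R-\mathcal L_I)^2\to0$. The random $R$ tends to $I$, and $\mathbb E_0|\mathcal L_R-\mathcal L_I|\le2$. Hence $\mathbb E_0|\mathcal L-\mathcal L_I|\to0$.

*Step 2: the marginals.* Put $s_X=-\frac{r^2}2\log(1-\gamma_X)$, and let $x_n$ be $x_{\theta_X^*}$ evaluated at $c=p/n$. Theorem 3 of Onatski, Moreira and Hallin (2014) states that, for $\gamma_X<1$ and under $\mathbb P_0$,

$$\log\mathcal L_X=-\frac r2\log\det(x_nI-K)+a_n'+o_P(1)\Rightarrow\mathcal N(-s_X/2,s_X),$$

with $a_n'$ deterministic. By contiguity of the marginal laws, the expansion also holds under $\mathbb P$, and $\|K\|\to b_{c_X}<\lim x_n$ there. Lemma 5 and (A10), evaluated at $t=-x_{\theta_X^*}$, then give

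$$\log\mathcal L_X(X)=\log\mathcal L_X(E_X)+s_X+o_P(1)\quad\text{under }\mathbb P .$$

The same holds for $Y$.

*Step 3: matching the second moment.* Compute $T_M$ with $\hat\tau=1$, and set

$$\Lambda_M=\frac r2\Big(T_M-\sum_{k\le M}\frac{\mathbb EN_k}{k}\Big)-\frac{\Delta_M^2}2,\qquad \Xi_M=\log\mathcal L_X+\log\mathcal L_Y+\Lambda_M .$$

Apply Theorem 3 conditionally on the loadings. It gives $\Lambda_M\Rightarrow\mathcal N(-\Delta_M^2/2,\Delta_M^2)$ under $\mathbb P_0$ and $\mathbb Q$, and the same limit with the opposite mean under $\mathbb P$.

Put $t_M=s_X+s_Y+\Delta_M^2$. By Step 2 and Remark 1, $\Xi_M\Rightarrow\mathcal N(-t_M/2,t_M)$ under $\mathbb P_0$ and $\Xi_M\Rightarrow\mathcal N(t_M/2,t_M)$ under $\mathbb P$. For $a>0$, Step 1 gives

$$\mathbb E_0(\mathcal L_I-e^{\Xi_M}\wedge a)^2=(1-\gamma)^{-r^2/2}-2\,\mathbb E_{\mathbb P}(e^{\Xi_M}\wedge a)+\mathbb E_0(e^{\Xi_M}\wedge a)^2+o(1).$$

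As $n\to\infty$ and then $a\to\infty$, the right side tends to $(1-\gamma)^{-r^2/2}-e^{t_M}$. By (A11), this tends to zero as $M\to\infty$.

The limit laws of $\Xi_M$ form a tight family. It follows that

$$\log(d\mathbb P/d\mathbb Q)-\Lambda_M=\log\mathcal L-\Xi_M\to0$$

in $\mathbb P_0$-probability, as $n\to\infty$ and then $M\to\infty$. By Step 2 and Le Cam's first lemma, $\mathbb Q$ is contiguous to $\mathbb P_0$, so the same holds under $\mathbb Q$. This proves (A12). ∎

## References

- Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.
- Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.
- Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19. arXiv:1308.5729.
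- Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
- Eaton, M. L. (1989). *Group Invariance Applications in Statistics*, Chapter 7. IMS.
- Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.
- Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4.
- Keup, C. and Zdeborová, L. (2025). Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. *J. Stat. Mech.*
- Kim, K. and Jung, S. (2026). Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.
- Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.
- Li, H. (2026). Adaptable regularized CCA tests for independence of high-dimensional random vectors. arXiv:2607.10500.
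- Li, Z. (2025). The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.
- Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.
- Male, C. (2020). Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. *Mem. Amer. Math. Soc.* 267.
- Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.
- Nazarov, F. and Peller, V. (2009). Lipschitz functions of perturbed operators. *C. R. Math.* 347.
- Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42. Numbering as in arXiv:1210.5663.
- Pan, R., He, Y. and Park, J. Y. (2026). Boosting multi-view association testing via devariation. arXiv:2603.26981.
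- Robert, P. and Escoufier, Y. (1976). A unifying tool for linear multivariate statistical methods: the RV-coefficient. *J. R. Stat. Soc. C* 25.
- Smilde, A. K., Kiers, H. A. L., Bijlsma, S., Rubingh, C. M. and van Erk, M. J. (2009). Matrix correlations for high-dimensional data: the modified RV-coefficient. *Bioinformatics* 25.
- Yang, Y. and Pan, G. (2015). Independence test for high dimensional data based on regularized canonical correlation coefficients. *Ann. Statist.* 43.
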